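# Constant Rank Conditions in Continuous-Time Nonlinear Programming with Memory: An Exact Second Order Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study continuous-time programs whose pointwise equality and inequality constraints depend on a state given by a Volterra equation. The data are twice continuously differentiable, with bounded derivatives. Under a uniform constant rank condition on the nearly active constraints, we determine exactly when the Karush-Kuhn-Tucker conditions and the classical second order condition are necessary for every objective and every state equation, both being allowed to start on an earlier unconstrained interval. Let $r_0(t)$ be the radius of the largest ball of state perturbations that the linearized constraints can absorb at time $t$, and let $r_1(t)$ be that radius when the active constraints must stay active. The criterion is that $\operatorname{ess\,inf}r_0>0$ and $\liminf_{s\downarrow0}s^{-1}\operatorname{meas}\{r_1<s\}=0$. When it holds, every bounded multiplier satisfies the second order condition in every bounded critical direction. A Fritz John version holds when finitely many integral constraints are added. Sufficiency is deduced from a more general theorem, which contains the constant rank theorem of Monte and de Oliveira.

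**Keywords** Continuous-time programming · Volterra equations · Mixed constraints · Second order optimality conditions · Constant rank condition

**Mathematics Subject Classification (2020)** 90C30 · 90C46 · 49K21

## 1 Introduction

Continuous-time programming goes back to the bottleneck processes of Bellman [8], in which the resources available at a given time depend on earlier decisions through an integral. Much of the recent work on constraint qualifications concerns the model without this memory term. For that model, Monte and de Oliveira obtained Karush-Kuhn-Tucker (KKT) conditions under full rank [19], Mangasarian-Fromovitz [20] and constant rank [21] assumptions. A first order qualification of asymptotic type was later given by Moreira et al. [22].

Theorem 3 of [21] provides one bounded multiplier for which the Hessian of the Lagrangian is negative semidefinite on the subspace tangent to all active constraints. Its rank condition is imposed after squared slack variables have been added, and it forces the active inequality gradients to be linearly independent (Proposition 1 below). Remark 5 of [21] asks whether a constant rank condition on the equality and active inequality gradients can be used instead.

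In this paper that theorem is extended to problems with memory and with integral constraints, which cannot be solved one instant at a time. The slack variables are removed, and the second order condition is obtained on the critical cone. Without integral constraints it holds for every bounded multiplier. The general result is Theorem 1. It assumes constant rank for two families of gradients, a bound on singular values, and that changes of the state can be compensated by the decision variable. Corollary 1 and Example 1 answer the question in [21].

With memory, constant rank alone is not enough for second order conditions, even for affine constraints. We identify exactly what is missing. Two radii $r_0(t)\ge r_1(t)$ are computed from the constraints linearized at the reference solution. Under a uniform constant rank condition, the conclusion of [21, Theorem 3] holds for all objectives and state equations if and only if
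$$\operatorname{ess\,inf}r_0>0\qquad\text{and}\qquad\liminf_{s\downarrow0}\frac{\operatorname{meas}\{t:r_1(t)<s\}}{s}=0 .$$
The first condition alone characterizes the existence of multipliers (Theorems 2 and 3). In the "only if" parts, the problem may start on an earlier interval that carries no constraints. Integrability of $1/r_1$ implies the second condition, while weak integrability does not.

In finite dimensions, the constant rank condition is due to Janin [14] and its relaxed form to Minchenko and Stakhovski [18]. Andreani et al. [2] showed that Janin's condition gives the strong second order condition for every multiplier; see [1, 3, 17] for refinements. From these works we take the idea of expanding the Lagrangian along a face of the feasible set. Our two families of gradients correspond to the constant rank of the subspace component [4] and to the critical regularity of [17].

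The problem treated here includes optimal control problems with mixed constraints. For these, first order conditions are known under a bounded slope condition [13], under constant rank [6] and under asymptotic regularity [23]. Our compensation property is modelled on [13], and for differential equations the first order part of Theorem 1 overlaps with these results.

The second order results closest to ours assume full rank [16], an inward pointing condition [9], or full rank of the equalities, with an extra term in the conclusion [24]. Volterra equations with pure state constraints are treated in [10]. Extra terms reflect the envelope-like effect of Kawasaki [15], and they are related to measures of level sets for bang-bang problems in [12]. We assume neither full rank nor the Mangasarian-Fromovitz condition. To the best of our knowledge, the second order part of Theorem 1 for problems with memory and the criterion above are new.

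Section 2 fixes the notation and the hypotheses, and Section 3 contains the technical lemmas. Optimality conditions under pointwise rank assumptions are proved in Section 4. The exact criterion is proved in Section 5.

## 2 Preliminaries

For $x=(z,y)\in L^\infty([0,T];\mathbb R^n\times\mathbb R^q)$, where $n\ge1$ and $q\ge0$, let
$$P(x)=(P_0(x),\dots,P_l(x))=\int_0^T\phi(x(t),t)\,dt .$$
We consider the problem
$$\begin{aligned}
\text{maximize }\ &P_0(x)\\
\text{subject to }\ &y(t)=y_{\rm in}(t)+\int_0^tK(t,s)f(x(s),s)\,ds\ \text{ a.e.},\\
&h(x(t),t)=0,\quad g(x(t),t)\ge0\ \text{ a.e.},\\
&P_i(x)\ge0\ \ (1\le i\le l_1),\qquad P_i(x)=0\ \ (l_1<i\le l).
\end{aligned}\tag{CTPM}$$
The maps $f,h,g$ are vector valued, and $g$ has $m$ components. The function $y_{\rm in}$ and the matrix kernel $K$ are bounded and measurable. The first constraint is the *state equation*, abbreviated as $y=y_{\rm in}+\mathcal Kf(x)$. We put $(\mathcal K^*\psi)(s)=\int_s^TK(t,s)^\top\psi(t)\,dt$. The problem of [21] is the case $q=l=0$.

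Fix a feasible $\bar x=(\bar z,\bar y)$. Local optimality refers to the $L^\infty$ norm. Inactive integral inequalities can be discarded, so we assume $P_i(\bar x)=0$ for $i\ge1$.

The symbol $\nabla$ denotes the Jacobian in $x$, so gradients are rows. The argument $[t]$ stands for $(\bar x(t),t)$. We write
$$I_a(t)=\{j:g_j[t]=0\},\qquad c_F=(h,(g_j)_{j\in F}),\qquad DP\gamma=\int_0^T\nabla\phi[t]\gamma(t)\,dt .$$
The basic hypotheses are the following.

**(A1)** The map $(\phi,f,h,g)$ is measurable in $t$. There are $\varepsilon,M>0$ such that, for a.e. $t$, it is $C^2$ in $x$ near the ball $B(t)=\{x:|x-\bar x(t)|\le\varepsilon\}$, and it and its first two derivatives are bounded by $M$ on $B(t)$.

**(A2)** There is $\sigma>0$ such that, for a.e. $t$ and every $F\subset I_a(t)$, the nonzero singular values of $\nabla c_F[t]$ are at least $\sigma$.

An *index map* is a measurable choice of sets $J(t)\subset I_a(t)$. For such a map, define
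$$\begin{aligned}
S_J(t)&=\{x\in B(t):c_{J(t)}(x,t)=0,\ g(x,t)\ge0\},\\
D_J(t)&=\{d:\nabla c_{J(t)}[t]d=0,\ \nabla g_j[t]d\ge0\text{ for }j\in I_a(t)\},\\
X_J&=\{x\in L^\infty:y=y_{\rm in}+\mathcal Kf(x),\ x(t)\in S_J(t)\text{ a.e.}\},\\
\mathcal D_J&=\{\gamma=(\zeta,\eta)\in L^\infty:\eta=\mathcal K(\nabla f[\cdot]\gamma),\ \gamma(t)\in D_J(t)\text{ a.e.}\}.
\end{aligned}$$
Put $\mathcal D=\mathcal D_\emptyset$ and $W=\mathbb R_+^{l_1+1}\times\{0\}\subset\mathbb R^{l+1}$. The *critical cone* and the subspace used in [21] are, respectively,
$$\mathcal C=\{\gamma\in\mathcal D:DP\gamma\in W\},\qquad N=\mathcal D_{I_a}.$$
Two kinds of index maps will be needed:
$$\begin{aligned}
J_-(t)&=\{j\in I_a(t):\nabla g_j[t]d=0\text{ for all }d\in D_\emptyset(t)\},\\
J_\gamma(t)&=\{j\in I_a(t):\nabla g_j[t]\gamma(t)=0\},\qquad\gamma\in\mathcal D .
\end{aligned}$$
Note that $J_-\subset J_\gamma$ and $D_{J_-}=D_\emptyset$.

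**Definition 1** An index map $J$ has *constant rank* if, for a.e. $t$, the rank of $\nabla c_{J(t)}(\cdot,t)$ is constant on some neighborhood of $\bar x(t)$, which may depend on $t$.

A measurable function $\varrho\ge0$ is a *compensation radius* for $J$ if there is a constant $\kappa$ such that the following holds for a.e. $t$. Whenever $x=(z,y)\in S_J(t)$, $|x-\bar x(t)|\le\varrho(t)$ and $|y'-y|\le\varrho(t)$, there is $z'$ with $(z',y')\in S_J(t)$ and $|z'-z|\le\kappa|y'-y|$.

If $q=0$, every $\varrho$ is a compensation radius. The last hypothesis is:

**(A3)** $J_-$ has constant rank, and some positive constant is a compensation radius for it.

For $\lambda\in\mathbb R^{l+1}$ and essentially bounded $\psi,u,v$, set
$$H(x,t)=\lambda^\top\phi(x,t)+(\mathcal K^*\psi)(t)^\top f(x,t)-\psi(t)^\top y,$$
$$L=H+u(t)^\top h+v(t)^\top g,\qquad Q(\gamma)=\int_0^T\gamma(t)^\top\nabla^2L[t]\gamma(t)\,dt .$$
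We call $(\lambda,\psi,u,v)$ a *multiplier* if $\lambda\neq0$, $\lambda_0,\dots,\lambda_{l_1}\ge0$ and
$$\nabla L[t]=0,\qquad v(t)\ge0,\qquad v(t)^\top g[t]=0\quad\text{a.e.}$$
If $l=0$ we normalize $\lambda=1$, and these are the KKT conditions. By Fubini's theorem, for $x\in X_\emptyset$ and $\gamma\in\mathcal D$,
$$\lambda^\top(P(x)-P(\bar x))=\int_0^T\big(H(x(t),t)-H[t]\big)dt,\qquad\lambda^\top DP\gamma=\int_0^T\nabla H[t]\gamma(t)\,dt.\tag{1}$$

Two known results will be used.

- A multifunction from $[0,T]$ to a Euclidean space with nonempty values and Lebesgue$\,\otimes\,$Borel measurable graph has a measurable selection [11, Theorem III.22]. All pointwise choices below are made measurable in this way.
- The KKT conditions hold at a local minimizer of a finite-dimensional $C^1$ program if, for every subset of the active inequalities, the Jacobian of that subset together with all the equalities has locally constant rank [18].

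## 3 Technical Lemmas

The first two lemmas are standard finite-dimensional facts.

**Lemma 1** *Let the rows of a matrix $A$ be indexed by a disjoint union $I_0\cup I_1$. Suppose that, for every $F\subset I_1$, the nonzero singular values of the submatrix with rows $I_0\cup F$ are at least $\sigma$. Let $b\ge0$ vanish on $I_0$. If $w=A^\top\mu$ with $\mu\ge0$ on $I_1$, then $w=A^\top\tilde\mu$ for some $\tilde\mu$ with*
$$\tilde\mu\ge0\text{ on }I_1,\qquad b^\top\tilde\mu\le b^\top\mu,\qquad|\tilde\mu|\le|w|/\sigma .$$

*Proof* Minimize $b^\top\mu$ over all such representations of $w$. This linear program is bounded below by zero. Take a solution whose support $F$ in $I_1$ is minimal.

Suppose that $A^\top\nu=0$, where $\nu$ is supported in $I_0\cup F$ and $\nu_F\ne0$. Optimality gives $b^\top\nu=0$, and moving along $\nu$ or $-\nu$ shrinks $F$, a contradiction. Hence all solutions of $A^\top\mu=w$ supported in $I_0\cup F$ have the same components in $F$. The one of least norm is the required $\tilde\mu$. □

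**Lemma 2** *Assume (A1). Let $J$ be $J_-$ or some $J_\gamma$, and let $J$ have constant rank. For a.e. $t$, if $d\in D_J(t)$, $x_k\to\bar x(t)$ in $S_J(t)$ and $0<\tau_k\to0$, then*
$$\operatorname{dist}(x_k+\tau_kd,S_J(t))=o(\tau_k).$$

*Proof* By the choice of $J$, some $d^*\in D_J(t)$ satisfies $\nabla g_j[t]d^*>0$ for all $j\in I_a(t)\setminus J(t)$. By the constant rank theorem, the zero set of $c_{J(t)}(\cdot,t)$ is locally a $C^1$ graph over its tangent space $\ker\nabla c_{J(t)}[t]$. For each $\theta>0$ it therefore contains points $x_k'=x_k+\tau_k(d+\theta d^*)+o(\tau_k)$.

For $j\in I_a(t)\setminus J(t)$ and large $k$,
$$g_j(x_k',t)=g_j(x_k,t)+\tau_k\big(\nabla g_j[t](d+\theta d^*)+o(1)\big)\ge0 .$$
The inactive constraints remain positive, so $x_k'\in S_J(t)$. Now let $\theta\downarrow0$. □

The next lemma is a Filippov type iteration.

**Lemma 3** *Assume (A1), and let the constant $s>0$ be a compensation radius for $J$. There is $C$, depending only on $\kappa,M,K,T$, with the following property. Let $x(t)\in S_J(t)$ a.e., let $\|x-\bar x\|_\infty\le s/C$, and put $\xi=y_{\rm in}+\mathcal Kf(x)-y$. Then some $\tilde x\in X_J$ satisfies*
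$$|\tilde x(t)-x(t)|\le C(|\xi(t)|+\|\xi\|_1)\quad\text{a.e.}$$

*Proof* Put $x^0=x$ and $y^{i+1}=y_{\rm in}+\mathcal Kf(x^i)$. Choose $z^{i+1}$ so that, pointwise, $x^{i+1}(t)\in S_J(t)$ and $|z^{i+1}-z^i|\le\kappa|y^{i+1}-y^i|$. Let $\beta=(1+\kappa)M\|K\|_\infty$. Then $y^1-y^0=\xi$ and, for $i\ge1$,
$$|y^{i+1}(t)-y^i(t)|\le\beta\int_0^t|y^i-y^{i-1}|\le\beta\frac{(\beta t)^{i-1}}{(i-1)!}\|\xi\|_1.\tag{2}$$
So the sum of the increments $|x^{i+1}(t)-x^i(t)|$ is at most a constant times $|\xi(t)|+\|\xi\|_1$.

Moreover, $\|\xi\|_\infty\le(1+\beta T)\|x-\bar x\|_\infty$. If $C$ is large, induction shows that the iterates stay within $s$ of $\bar x$ and that the increments of $y$ are at most $s$. Each choice is therefore possible. The uniform limit of the iterates is $\tilde x$. □

For the rest of this section, assume (A1)–(A3). Let $J$ be $J_-$ or some $J_\gamma$, with constant rank and with a compensation radius $\varrho>0$ a.e. For $s>0$, define
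$$J^s(t)=\begin{cases}J(t),&\varrho(t)\ge s,\\J_-(t),&\varrho(t)<s,\end{cases}\qquad X^s=X_{J^s}\subset X_{J_-}.$$
Thus the additional equalities are released at the times where the radius is small. The set $X^s$ is closed in $L^\infty$. For small $s$, the constant $s$ is a compensation radius for $J^s$, with $\kappa$ independent of $s$.

Call a sequence $(s_k,x_k,\tau_k)$ *admissible* if
$$s_k,\tau_k>0,\qquad s_k\to0,\qquad x_k\in X^{s_k},\qquad\|x_k-\bar x\|_\infty+\tau_k=o(s_k).$$

**Lemma 4** *There is $C$ such that, for every admissible sequence and every $\gamma\in\mathcal D_J$, there are $x_k'=x_k+\tau_k\gamma_k\in X^{s_k}$, for large $k$, with $\|\gamma_k\|_\infty\le C\|\gamma\|_\infty$ and $\gamma_k\to\gamma$ a.e. In particular, $(P(x_k')-P(x_k))/\tau_k\to DP\gamma$.*

*Proof* Let $\hat x_k(t)=x_k(t)+\tau_k\hat\gamma_k(t)$ be a point of $S_{J^{s_k}}(t)$ nearest to $x_k(t)+\tau_k\gamma(t)$. Since $x_k(t)$ belongs to this set, $|\hat\gamma_k|\le2|\gamma|$. For a.e. $t$ we have $J^{s_k}(t)=J(t)$ eventually, so Lemma 2 gives $\hat\gamma_k\to\gamma$ a.e.

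The residual $\xi_k$ of $\hat x_k$ in the state equation satisfies
$$\frac{\xi_k}{\tau_k}=\mathcal K\Big(\frac{f(\hat x_k)-f(x_k)}{\tau_k}\Big)-\hat\eta_k .$$
This is bounded by a constant times $\|\gamma\|_\infty$. By dominated convergence it tends, a.e. and in $L^1$, to $\mathcal K(\nabla f[\cdot]\gamma)-\eta=0$. As $\|\hat x_k-\bar x\|_\infty=o(s_k)$, Lemma 3 applied to $\hat x_k$ gives $x_k'$. The last assertion follows by dominated convergence. □

The integral constraints will be met exactly by a Lyusternik-Graves type iteration.

**Lemma 5** *Let $\pi$ be the orthogonal projection onto a subspace $V\subset\mathbb R^{l+1}$, and let $W'\subset V$ be a closed convex cone. Let $a$ be an interior point, relative to $V$, of $G=\pi DP(\mathcal D_J)-W'$. There is $C$ such that, for every admissible sequence and all $a_k\to a$ in $V$, there are $x_k'\in X^{s_k}$, for large $k$, with*
$$\|x_k'-x_k\|_\infty\le C\tau_k,\qquad\pi(P(x_k')-P(x_k))-\tau_ka_k\in W'.$$

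*Proof* Choose $\theta>0$ with $U=\{b\in V:|b-a|\le2\theta\}\subset G$. Choose a finite $\theta/2$-net of $U$, and write its points as $\pi DP\gamma_i-w_i$ with $\gamma_i\in\mathcal D_J$ and $w_i\in W'$.

There are $C,\vartheta>0$ with the following property. If $0<s\le\vartheta$, $x\in X^s$, $\tau>0$, $\|x-\bar x\|_\infty+\tau\le\vartheta s$ and $b\in U$, then some $x'\in X^s$ and $w\in W'$ satisfy
$$\|x'-x\|_\infty+|w|\le C\tau,\qquad|\pi(P(x')-P(x))-w-\tau b|\le\theta\tau.\tag{3}$$
Indeed, fix $C$ using Lemma 4 and the norms of the $\gamma_i$ and $w_i$. Failures for $\vartheta=1/k$, $k=1,2,\dots$, would form an admissible sequence that contradicts Lemma 4 for one of the $\gamma_i$.

Fix a large $k$. Starting from $x^0=x_k$ and $w^0=0$, we construct $x^i\in X^{s_k}$ and $w^i\in W'$ such that $R_i=\tau_ka_k-\pi(P(x^i)-P(x_k))+w^i$ satisfies
$$|R_i-2^{-i}\tau_ka|\le\theta2^{-i}\tau_k .$$
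This holds for $i=0$. Given step $i$, put $\tau=2^{-i-1}\tau_k$ and $b=R_i/\tau-a$, so that $b\in U$. Apply (3) at $x^i$, and set $x^{i+1}=x'$ and $w^{i+1}=w^i+w$. Then $|R_{i+1}-\tau a|\le\theta\tau$, as required.

The total displacement is at most $C\tau_k=o(s_k)$, so (3) remains applicable. The sequence $(x^i,w^i)$ converges and $R_i\to0$. Take $x_k'=\lim_ix^i$. □

**Lemma 6** *If $\lambda^\top DP\gamma\le0$ for all $\gamma\in\mathcal D_J$, there are essentially bounded $\psi,u,v$ such that, a.e.,*
$$\nabla L[t]=0,\qquad v_j(t)=0\ \ (j\notin I_a(t)),\qquad v_j(t)\ge0\ \ (j\notin J(t)),$$
*and $|(u(t),v(t))|\le|\nabla H[t]|/\sigma$. If $J=J_-$, one can take $v\ge0$.*

*Proof* Take limits of difference quotients at $\bar x(t)$ in Definition 1. This shows that, for a.e. $t$, every $\eta\in\mathbb R^q$ has a lift $d=(\zeta,\eta)\in D_J(t)$ with $|\zeta|\le\kappa|\eta|$.

Let $\mathcal G$ be the convex cone of bounded measurable selections of $D_J$, and put $\mathcal A\gamma=\eta-\mathcal K(\nabla f[\cdot]\gamma)$. Given $\xi\in L^\infty$, lift successively $\eta^0=\xi$ and $\eta^{i+1}=\mathcal K(\nabla f[\cdot]\gamma^i)$ to elements $\gamma^i\in\mathcal G$. As in (2), the series $\gamma_\xi=\sum_i\gamma^i$ converges in $L^\infty$, and
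$$\gamma_\xi\in\mathcal G,\qquad\mathcal A\gamma_\xi=\xi,\qquad\|\gamma_\xi\|_1\le C\|\xi\|_1 .$$

If $\gamma\in\mathcal G$ and $\mathcal A\gamma=\xi$, then $\gamma+\gamma_{-\xi}\in\mathcal D_J$, so $\lambda^\top DP\gamma\le C'\|\xi\|_1$. Consequently
$$p(\xi)=\inf\{-\lambda^\top DP\gamma:\gamma\in\mathcal G,\ \mathcal A\gamma=\xi\}$$
is sublinear and $|p(\xi)|\le C'\|\xi\|_1$. By the Hahn-Banach theorem, $p$ has a linear minorant. This minorant is $L^1$-continuous, so it has the form $\xi\mapsto-\int\psi^\top\xi$ with $\psi\in L^\infty$. Thus
$$\int_0^T\nabla H[t]\gamma(t)\,dt=\lambda^\top DP\gamma-\int_0^T\psi^\top\mathcal A\gamma\,dt\le0\qquad\forall\gamma\in\mathcal G .$$

Take for $\gamma(t)$ the projection of $\nabla H[t]^\top$ onto $D_J(t)$. The integrand on the left is then $|\gamma(t)|^2$, so $\nabla H[t]$ lies in the polar of $D_J(t)$ a.e. Farkas' lemma, (A2) and Lemma 1 give $u$ and $v$. If $J=J_-$, apply them to the description of $D_{J_-}(t)$ as $D_\emptyset(t)$. □

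## 4 Optimality Conditions under Pointwise Rank Assumptions

We begin with an example showing that constant rank of the whole family of active gradients does not by itself give multipliers. This is known in finite dimensions [5].

*Example 1* Let $q=l=0$, $\phi=z_1$ and $g=(z_2-z_1^2,\,-z_2,\,z_1)$. The only feasible solution is $\bar z=0$. The three gradients have rank $2$ everywhere, and (A2) holds. Stationarity in $z_1$ requires $1+v_3=0$, so there is no multiplier. Here $J_-=\{1,2\}$ does not have constant rank.

**Theorem 1** *Let $\bar x$ be a local optimal solution of (CTPM), and assume (A1)–(A3). Then a multiplier exists.*

*Suppose further that $\gamma^*\in\mathcal C$ and that $J=J_{\gamma^*}$ has constant rank and a compensation radius $\varrho$ with*
$$\liminf_{s\downarrow0}s^{-1}\operatorname{meas}\{\varrho<s\}=0.\tag{4}$$
*Then for every $\gamma\in\mathcal C\cap\mathcal D_J$ there is a multiplier with $Q(\gamma)\le0$, and this inequality holds for all multipliers with the same $\lambda$. In particular, if $l=0$, it holds for every multiplier.*

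*Proof* Note that (4) implies $\varrho>0$ a.e. The argument has four steps.

STEP 1: (Separation) We claim the following. Suppose that $x_k\to\bar x$ in $X_{J_-}$, $0<\alpha_k\to0$, $b_k\to b$ and
$$P(x_k)-P(\bar x)-\alpha_kb_k\in W.\tag{5}$$
Then some multiplier satisfies $\lambda^\top b\le0$.

Let $G=DP(\mathcal D)-W$ and $\mathbf e=(1,0,\dots,0)$. If $-b\in\operatorname{int}G$, then $a=\theta\mathbf e-b\in\operatorname{int}G$ for some $\theta>0$. Apply Lemma 5 to $J_-$ with
$$V=\mathbb R^{l+1},\quad W'=W,\quad\tau_k=\alpha_k,\quad a_k=\theta\mathbf e-b_k,\quad s_k=(\|x_k-\bar x\|_\infty+\alpha_k)^{1/2}.$$
It gives $x_k'\to\bar x$ in $X_{J_-}$ with $P(x_k')-P(\bar x)\in\theta\alpha_k\mathbf e+W$. These points are feasible and better than $\bar x$, which is impossible.

Hence some $\lambda\ne0$ satisfies $\lambda^\top a\le-\lambda^\top b$ for all $a\in G$. Since $G$ is a cone, we get $\lambda^\top b\le0$, $\lambda_0,\dots,\lambda_{l_1}\ge0$ and $\lambda^\top DP\le0$ on $\mathcal D$. Lemma 6, applied to $J_-$, proves the claim. The choice $x_k=\bar x$, $b_k=0$ gives the first assertion of the theorem.

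STEP 2: (Lagrangians supported on $J$) Let $V$ be the span of $DP(\mathcal D_J)$, and let $\pi$ be the orthogonal projection onto $V$. Suppose that $\nu^\top DP\le0$ on $\mathcal D_J$ and $\nu^\top DP\gamma^*=0$. Take $\psi,u,v$ from Lemma 6, with $\nu$ in place of $\lambda$. By (1),
$$0=\nu^\top DP\gamma^*=-\int_0^T\sum_{j\in I_a(t)\setminus J(t)}v_j(t)\nabla g_j[t]\gamma^*(t)\,dt .$$
In this sum $v_j\ge0$ and $\nabla g_j[t]\gamma^*(t)>0$. So $v(t)$ is supported in $J(t)$ a.e., and (1) then gives $\nu\in V^\perp$.

This has two consequences. First, $DP\gamma^*$ is interior to $DP(\mathcal D_J)$ relative to $V$, since no nonzero $\nu\in V$ supports the cone at that point. Second, every $\nu\in V^\perp$ has a Lagrangian with $\nabla L[t]=0$, bounded $\psi,u,v$, and $v$ supported in $J$.

Every multiplier satisfies $\lambda^\top DP\gamma^*\ge0$, because $DP\gamma^*\in W$. The same computation shows that its $v$ is supported in $J$ and that $\lambda\in V^\perp$.

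STEP 3: (Variations) By (4) there are $s_k\to0$ with $m_k=\operatorname{meas}\{\varrho<s_k\}=o(s_k)$. Put $\tau_k=\sqrt{m_ks_k}+s_k^2$. Then
$$\tau_k=o(s_k),\qquad m_k=o(\tau_k).\tag{6}$$
Lemma 4, applied at $\bar x$, gives $x_k^0\in X^{s_k}$ such that $(x_k^0-\bar x)/\tau_k$ is bounded in $L^\infty$ and tends to $\gamma$ a.e.

Fix $\theta\in(0,1]$. Apply Lemma 5 to the sequence $(s_k,x_k^0,\theta\tau_k)$, with $W'=\{0\}$, $a=DP\gamma^*$ and
$$a_k=a+\theta^{-1}\big(DP\gamma-\tau_k^{-1}\pi(P(x_k^0)-P(\bar x))\big).$$
For large $k$ it gives a point $x\in X^{s_k}$, within $C\theta\tau_k$ of $x_k^0$, with $\pi(P(x)-P(\bar x))=\tau_kDP(\gamma+\theta\gamma^*)$. The constant $C$ does not depend on $\theta$.

Passing to a diagonal subsequence, we obtain $\theta_k\to0$ and $x_k=\bar x+\tau_k\gamma_k\in X^{s_k}$. Here $\gamma_k$ is bounded in $L^\infty$, $\gamma_k\to\gamma$ a.e., and
$$b_k:=\tau_k^{-2}\big(P(x_k)-P(\bar x)-\tau_kDP(\gamma+\theta_k\gamma^*)\big)\in V^\perp .$$

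STEP 4: (Second order condition) Let $\nu\in V^\perp$, and let $L$ be any Lagrangian for $\nu$ as in Step 2. By (1),
$$\nu^\top b_k=\tau_k^{-2}\int_0^T\big(L(x_k(t),t)-L[t]\big)dt-\tau_k^{-2}\int_0^Tv(t)^\top g(x_k(t),t)\,dt .$$
The last integrand vanishes where $\varrho\ge s_k$ and is $O(\tau_k)$ elsewhere. By (6), the last term tends to zero. Since $\nabla L[t]=0$, Taylor's formula and dominated convergence give
$$\nu^\top b_k\to\tfrac12Q(\gamma).\tag{7}$$

As $\nu\in V^\perp$ is arbitrary, $b_k$ converges to some $b$. Since $\gamma+\theta_k\gamma^*\in\mathcal C$, relation (5) holds with $\alpha_k=\tau_k^2$. Step 1 gives a multiplier with $\lambda^\top b\le0$. By Step 2 and (7), every multiplier with this $\lambda$ satisfies $Q(\gamma)=2\lambda^\top b\le0$. □

*Remark 1* One direction $\gamma^*$ can serve the whole critical cone. For each $j$, take critical directions of norm at most one along which $\operatorname{meas}\{t:j\in I_a(t)\setminus J_\gamma(t)\}$ tends to its supremum over $\mathcal C$. Let $\gamma^*$ be the sum of all these directions, with positive summable weights. It attains all the suprema, and comparison with $\gamma^*+\gamma$ shows that $\mathcal C\subset\mathcal D_{J_{\gamma^*}}$. So only two families of gradients need to have constant rank. That assumption is used only through Lemma 2.

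*Remark 2* For $l>0$, the case $\lambda_0=0$ cannot be excluded, even for affine data. Consider maximizing $\int_0^1z\,dt$ subject to $z\ge0$ and $\int_0^1tz\,dt=0$. Stationarity reads $\lambda_0+\lambda_1t+v(t)=0$, which forces $\lambda_0=0$.

Second derivatives are not assumed bounded in [21]. For that problem the bounds in (A1) can be removed.

**Corollary 1** *Let $q=l=0$, and let $\bar z$ be a local optimal solution with finite objective value. Assume (A1) without the bound $M$, and assume (A2). Let $\nabla\phi[\cdot]$ be essentially bounded, and let $J_-$ have constant rank. Then a multiplier exists.*

*If, in addition, $\gamma^*\in\mathcal C$ and $J_{\gamma^*}$ has constant rank, then every multiplier satisfies*
$$\gamma(t)^\top\nabla^2L[t]\gamma(t)\le0\ \text{ a.e.}\qquad\forall\gamma\in\mathcal C\cap\mathcal D_{J_{\gamma^*}}.$$
*In particular, this holds on $N$ if $I_a$ has constant rank, and on $\mathcal C$ if all index maps have constant rank.*

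*Proof* Up to a null set, $[0,T]$ is a countable disjoint union of measurable sets on each of which (A1) holds with some $M$. Let $E$ be a measurable subset of one of them, and replace all the data by zero outside $E$. Then $\bar z$ remains locally optimal, since any competitor can be reset to $\bar z$ outside $E$.

Theorem 1 and the bound in Lemma 6 give a multiplier on $E$ with $|(u,v)|\le|\nabla\phi[t]|/\sigma$. Gluing these together proves the first assertion.

For $\gamma\in\mathcal D$, stationarity gives $\nabla\phi[t]\gamma(t)\le0$ a.e., with equality if $\gamma\in N$. Hence $N\subset\mathcal C$, and every critical direction satisfies $\nabla\phi[t]\gamma(t)=0$ a.e. Critical directions therefore stay critical in the modified problem. Theorem 1 gives $\int_E\gamma^\top\nabla^2L[t]\gamma\,dt\le0$, and $E$ is arbitrary. For the last assertion, take $\gamma^*=0$ or $\gamma^*=\gamma$. □

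The next proposition shows that Corollary 1 contains [21, Theorem 3]. Put
$$\mathcal M(z,w,t)=\begin{bmatrix}\nabla h(z,t)&0\\\nabla g(z,t)&\operatorname{diag}(-2w)\end{bmatrix},\qquad\bar w_j(t)=\sqrt{g_j[t]}.$$
The hypotheses of that theorem require $\mathcal M$ to have constant rank $r$ near $(\bar z(t),\bar w(t))$. They also require $r$ of its rows at that point to form an essentially bounded matrix $\Upsilon(t)$ with $\det\Upsilon\Upsilon^\top$ bounded away from zero.

**Proposition 1** *Under these hypotheses, (A2) holds, every index map has constant rank, and the active inequality gradients are linearly independent.*

*Proof* Taking $w$ with no zero entry shows that $\operatorname{rank}\nabla h(z,t)=r-m$ near $\bar z(t)$. So $\Upsilon$ consists of $r-m$ equality rows and all $m$ inequality rows. The bounds on its norm and determinant give a lower bound $\sigma>0$ for its least singular value.

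Let $F\subset I_a(t)$. The selected equality rows and the rows in $F$ vanish in the $w$ columns. They therefore form a submatrix of $\nabla c_F[t]$ with $r-m+|F|$ independent rows and least singular value at least $\sigma$. On the other hand, $\operatorname{rank}\nabla c_F(z,t)\le r-m+|F|$ near $\bar z(t)$. All three assertions follow. □

*Example 2* Let $q=l=0$, $\phi=z_3^2$ and $\bar z=0$, with the constraints $z_3\pm z_1\ge0$ and $z_3\pm z_2\ge0$. The four active gradients are dependent, so [21, Theorem 3] does not apply. Its conclusion would not reject $\bar z$ either, since $N=\{0\}$. Corollary 1 applies and rejects $\bar z$, by means of the critical direction $(0,0,1)$.

## 5 An Exact Criterion under a Uniform Rank Assumption

We now replace the compensation radii by quantities computed at the reference solution. Put $I_\delta(t)=\{j:g_j[t]\le\delta\}$.

**Definition 2** The *uniform constant rank condition* (UCR) holds at $\bar x$ if there are $\delta\in(0,\varepsilon]$ and $\sigma>0$ with the following property. For a.e. $t$ and every $F\subset I_\delta(t)$, each of the matrices $\nabla c_F(x,t)$ and $\nabla_zc_F(x,t)$ has constant rank for $|x-\bar x(t)|\le\delta$, and its nonzero singular values there are at least $\sigma$.

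The two ranks may differ. For example, (UCR) holds for all affine constraints with constant coefficient matrices and bounded measurable right-hand sides.

For an index map $J$, define
$$\Pi_J(t)=\{d:\nabla c_{J(t)}[t]d=0,\ g_j[t]+\nabla g_j[t]d\ge0\text{ for }j\in I_\delta(t)\},$$
$$r_J(t)=\sup\{r\ge0:\text{for every }|\eta|\le r\text{ there is }\zeta\text{ with }(\zeta,\eta)\in\Pi_J(t)\}\in[0,\infty].$$
For fixed index sets, $r_J$ is a semialgebraic function of $g[t]$ and $\nabla(h,g)[t]$, so it is measurable. Put $r_0=r_\emptyset$ and $r_1=r_{I_a}$. Then $r_1\le r_J\le r_0=r_{J_-}$. Consider the conditions

**(R0)** $\ \operatorname{ess\,inf}r_0>0$;

**(R1)** $\ \liminf_{s\downarrow0}s^{-1}\operatorname{meas}\{r_1<s\}=0$.

Both radii are infinite if $q=0$, or more generally if $\nabla_zc_{I_\delta(t)}[t]$ and $\nabla c_{I_\delta(t)}[t]$ have equal ranks. Condition (R1) also holds if $1/r_1$ is integrable, because $s^{-1}\operatorname{meas}\{r_1<s\}\le\int_{\{r_1<s\}}dt/r_1$.

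*Example 3* Let $T=2$, $n=3$, $q=1$, $\bar x=0$, $\alpha>0$ and
$$g_1=z_2,\qquad g_{2,3}=z_2\pm y+(2-t)^\alpha,\qquad g_4=z_3-y^2,\qquad g_5=-g_4 .$$
Then (UCR) holds, while the full rank and Mangasarian-Fromovitz conditions fail. Here $r_0=\infty$. Also, $r_1(t)=(2-t)^\alpha$ where this number is at most $\delta$, and $r_1(t)=\infty$ elsewhere. So (R1) holds exactly when $\alpha<1$.

For $\alpha=1$, take
$$y(t)=\int_0^{\min(t,1)}z_1\,ds,\qquad P_0(x)=\frac14\int_1^2y^2\,dt-\int_0^2z_2\,dt .$$
Feasibility gives $z_2(t)\ge\max\{0,|y(1)|-(2-t)\}$ on $[1,2]$. Hence $P_0(x)\le-y(1)^2/4$ when $|y(1)|\le1$, and $\bar x$ is locally optimal. Every multiplier has $\psi=0$, $v_1=1$, $v_2=v_3=0$ and $v_4=v_5$. The direction in $N$ with $\zeta=(1,0,0)$ gives $Q(\gamma)=1/2>0$. The same failure occurs if $g_4$ and $g_5$ are deleted, so that all the constraints are affine.

Two more lemmas are needed. Their constants do not depend on $t$. The first is a uniform version of the error bound under constant rank; compare [14, 18].

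**Lemma 7** *Assume (A1) and (UCR). There are $\delta_1,C>0$ such that, for a.e. $t$, every index map $J$ and all $x$ with $|x-\bar x(t)|\le\delta_1$:*

*(a) $\operatorname{dist}(x,S_J(t))\le C\big(|c_{J(t)}(x,t)|+|\min(g(x,t),0)|\big)$;*

*(b) if $x=(z,y)\in S_\emptyset(t)$, then some $(z',y)\in S_\emptyset(t)$ satisfies $|z'-\bar z(t)|\le C|y-\bar y(t)|$.*

*Proof* (a) Let $\hat x$ be a point of $S_J(t)$ nearest to $x$, so that $|x-\hat x|\le\delta_1$. If $\delta_1$ is small, then $|\hat x-\bar x(t)|<\delta$, and only inequalities in $I_\delta(t)$ can be active at $\hat x$. Let $c$ collect the equalities and the inequalities active at $\hat x$.

By [18] and Lemma 1, $\hat x-x=\nabla c(\hat x,t)^\top\mu$, where $\mu_j\ge0$ for the inequalities outside $J(t)$ and $|\mu|\le|x-\hat x|/\sigma$. Let $\Delta$ be the sum in parentheses in (a). Taylor's formula gives
$$|x-\hat x|^2\le-\mu^\top c(x,t)+M|\mu||x-\hat x|^2\le\sigma^{-1}|x-\hat x|\big(\Delta+M\delta_1|x-\hat x|\big).$$
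This proves (a) when $M\delta_1\le\sigma/2$.

(b) Freeze $y$ and repeat the argument in the variable $z$, projecting $\bar z(t)$ onto $\{z':(z',y)\in S_\emptyset(t)\}$. This set contains $z$, so the distance is at most $\delta_1$. The constraint violation at $(\bar z(t),y)$ is at most $2M|y-\bar y(t)|$. □

**Lemma 8** *Assume (A1) and (UCR), and let $J$ be an index map.*

*(a) For some $\theta>0$, the function $\theta\min(r_J,1)$ is a compensation radius for $J$. Where $r_J(t)>0$, every unit vector $\eta$ has a lift $d=(\zeta,\eta)\in\ker\nabla c_{J(t)}[t]$ with $|d|\le C_0:=1+M/\sigma$.*

*(b) There are $C>0$ and a measurable unit vector field $e$ on $\{r_J<\infty\}$ such that, for a.e. $t$ in this set and all $x=(z,y)\in S_\emptyset(t)$,*
$$e(t)^\top(y-\bar y(t))\le r_J(t)+C\Big(\sum_{j\in J(t)}g_j(x,t)+|x-\bar x(t)|^2\Big).\tag{8}$$

*Proof* Fix $t$ and write $c=c_{I_\delta(t)}$.

(a) We may assume that $r=\min(r_J(t),1)>0$. Given a unit vector $\eta$, let $\zeta$ be the vector of least norm with $r(\zeta,\eta)\in\Pi_J(t)$. It exists because projections of polyhedra are closed.

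The KKT conditions and Lemma 1 give $\zeta=\nabla_zc[t]^\top\mu$ with $|\mu|\le|\zeta|/\sigma$. Here $\mu$ is supported on the binding rows and is nonnegative on the inequalities outside $J(t)$. Thus
$$|\zeta|^2=-\mu^\top\big(c[t]/r+\nabla_yc[t]\eta\big)\le M|\mu|,$$
and $d=(\zeta,\eta)$ satisfies $|d|\le C_0$.

Now let $x\in S_J(t)$, $\tau>0$ and $|x-\bar x(t)|+\tau\le\vartheta r$, where $\vartheta\le1$ is small. Then
$$c(x+\tau d,t)=c(x,t)+\tau\nabla c[t]d+O(\vartheta\tau).$$
For $j\in I_\delta(t)$,
$$g_j(x,t)+\tau\nabla g_j[t]d\ge g_j(x,t)-\frac\tau rg_j[t]\ge\frac\tau r\big(g_j(x,t)-g_j[t]\big)\ge-M\vartheta\tau .$$
The other inequalities remain positive. So $x+\tau d$ violates the constraints of $S_J(t)$ by $O(\vartheta\tau)$. By Lemma 7(a), we can fix $\vartheta$, independently of $t$, so that $S_J(t)$ has a point within $\tau/2$ of $x+\tau d$.

Given $y'\ne y$, use this with $\tau=|y'-y|$ and $\eta=(y'-y)/\tau$. The step has length at most $(C_0+1)\tau$, and it at least halves the distance from the state to $y'$. Iteration gives $(z',y')\in S_J(t)$ with $|z'-z|\le2(C_0+1)|y'-y|$. Every step is allowed if, initially, $|x-\bar x(t)|$ and $|y'-y|$ are at most $\theta r$, where $\theta=\vartheta/(2C_0+4)$.

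(b) By Farkas' lemma, $\eta$ has a lift in $\Pi_J(t)$ exactly when $\mu^\top(c[t]+\nabla_yc[t]\eta)\ge0$ for all $\mu$ in the cone
$$\{\mu:\nabla_zc[t]^\top\mu=0,\ \mu_j\ge0\text{ for }j\in I_\delta(t)\setminus J(t)\}.$$
This cone is finitely generated. If $r_J(t)<\infty$, a suitably scaled generator therefore satisfies $\nabla c[t]^\top\mu=(0,-e)$, $|e|=1$ and $\mu^\top c[t]=r_J(t)$. By Lemma 1 we may replace it by one with $|\mu|\le1/\sigma$ and $\mu^\top c[t]\le r_J(t)$.

Taylor's formula gives
$$e^\top(y-\bar y(t))\le\mu^\top c[t]-\mu^\top c(x,t)+M|\mu||x-\bar x(t)|^2 .$$
On $S_\emptyset(t)$ we have $-\mu^\top c(x,t)\le|\mu|\sum_{j\in J(t)}g_j(x,t)$, and (8) follows. □

**Theorem 2** *Let $\bar x$ be a local optimal solution of (CTPM), and assume (A1), (UCR) and (R0). Then a multiplier exists. If (R1) also holds, then for every $\gamma\in\mathcal C$ some multiplier satisfies $Q(\gamma)\le0$. If moreover $l=0$, then every multiplier satisfies $Q\le0$ on all of $\mathcal C$.*

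*Proof* Condition (UCR) implies (A2) and the constant rank of every index map. Since $r_{J_-}=r_0$, Lemma 8(a) and (R0) give (A3). Since $r_{J_\gamma}\ge r_1$, Lemma 8(a) and (R1) give (4) for $J_\gamma$. Apply Theorem 1 with $\gamma^*=\gamma$. □

For the converse, fix $h$, $g$ and $\bar x$. A *test problem* is an instance of (CTPM) on $[-2,T]$, with $l=0$ and satisfying (A1), such that:

- its pointwise constraints are the given ones on $[0,T]$ and are void on $[-2,0)$, say $h\equiv0$ and $g_j\equiv2\delta$ there;
- $\bar x$, extended by zero, is a local optimal solution.

The objective and the state equation are otherwise arbitrary.

**Theorem 3** *Assume (A1) and (UCR). Every test problem has a multiplier if and only if (R0) holds. Moreover, the following statements are equivalent:*

*(a) every test problem has a multiplier with $Q\le0$ on $N$;*

*(b) every test problem has a multiplier, and all its multipliers satisfy $Q\le0$ on $\mathcal C$;*

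*(c) (R0) and (R1) hold.*

*Proof* A test problem satisfies (UCR), with $r_0=r_1=\infty$ on $[-2,0)$. So Theorem 2 gives the sufficiency of (R0) and the implication (c)⇒(b). When a multiplier exists, (1) gives $N\subset\mathcal C$, so (b)⇒(a).

It remains to construct test problems when (R0) or (R1) fails. In that case $q\ge1$. We always take $y_{\rm in}=\bar y$, with $f=(z_1,y_1^2)$ for $t<0$ and $f=0$ for $t\ge0$. The state equals $\bar y$ wherever it is not specified below.

STEP 1: (Failure of (R0)) Suppose that $\operatorname{ess\,inf}r_0=0$. There are disjoint sets $E_1,E_2,\dots\subset\{r_0<1\}$ on each of which $r_0$ has essential infimum zero. To obtain them, split each non-null set among $\{r_0=0\}$ and $\{2^{-j-1}\le r_0<2^{-j}\}$, $j\ge0$, into countably many non-null pieces, and put one piece in each $E_i$.

Take $e$ from Lemma 8(b), with $J=\emptyset$, and define
$$\omega_i=\int_{-2}^{-1}\min(s+2,1/i)\,z_1(s)\,ds,\qquad y=\bar y+\omega_ie\ \text{ on }E_i,\qquad P_0(x)=\int_{-2}^{-1}z_1\,ds .$$
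Let $x$ be feasible and close to $\bar x$. Applying (8) to the point given by Lemma 7(b), we get $\omega_i\le r_0(t)+C'\omega_i^2$ a.e. on $E_i$. Hence $\omega_i\le C'\omega_i^2$. The $\omega_i$ are uniformly small, so $\omega_i\le0$ for all $i$. Therefore $P_0(x)=\lim_i i\omega_i\le0$, and $\bar x$ is locally optimal.

Stationarity in $z_1$ would require
$$1+\sum_i\min(s+2,1/i)\int_{E_i}\psi^\top e\,dt=0\quad\text{for a.e. }s\in(-2,-1).$$
The sum has modulus at most $(s+2)\|\psi\|_1$, so this fails near $s=-2$. No multiplier exists.

STEP 2: (Setting for the failure of (R1)) Let $\omega_1$ and $\omega_2$ now be the integrals of $z_1$ over the two halves of $[-2,-1]$. Let $y_1$ take the values $\omega_1$, $\omega_2$ and $\omega_1+\omega_2$ on the three thirds of $[-1,0)$. Every quadratic form in $\omega=(\omega_1,\omega_2)$ is then an integral of $y_1^2$ against a step function. Such forms may therefore be used in the objective and in the state equation on $[0,T]$.

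Take $e$ and $C$ from Lemma 8(b), with $J=I_a$, and put
$$\Gamma(x,t)=\sum_{j\in I_a(t)}g_j(x,t)+|x-\bar x(t)|^2 .$$
This function is nonnegative at feasible points.

STEP 3: (The radius $r_1$ vanishes on a set of positive measure) Let $E=\{r_1=0\}$. We use the forms $\Theta_1=\omega_1^2-\omega_2^2$ and $\Theta_2=2\omega_1\omega_2$, in the spirit of finite-dimensional counterexamples such as that of [7]. Split $E$ into four parts of equal measure. On them let $y-\bar y$ equal $\Theta_1e$, $-\Theta_1e$, $\Theta_2e$ and $-\Theta_2e$, respectively.

By (8), feasible points near $\bar x$ satisfy
$$C\int_E\Gamma\,dt\ge\tfrac14\operatorname{meas}(E)\,(|\Theta_1|+|\Theta_2|)\ge\tfrac14\operatorname{meas}(E)\,|\omega|^2 .$$
So $\bar x$ is locally optimal for $P_0=|\omega|^2-A\int_E\Gamma\,dt$ when $A$ is large.

Each $\omega\in\mathbb R^2$ is produced by a direction $\gamma\in N$ that vanishes on $[0,T]$. For any multiplier there are constants $a_1,a_2$ such that, for these directions,
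$$Q(\gamma)=2|\omega|^2+a_1\Theta_1+a_2\Theta_2 .$$
The values at $\omega=(1,0)$ and $\omega=(0,1)$ add up to $4$. Hence (a) fails.

STEP 4: (The radius $r_1$ is positive a.e.) Since (R1) fails, there are $c_0,\tau_0>0$ such that $\operatorname{meas}\{r_1<\tau\}\ge c_0\tau$ for $0<\tau\le\tau_0$. Choose a measurable function $\chi$ with values $\pm1$ that divides each set $\{2^{-j-1}\le r_1<2^{-j}\}$, $j\in\mathbb Z$, into halves of equal measure. For $0<s_0\le\tau_0$, let $E=\{r_1<s_0\}$ and
$$y=\bar y+\omega_1\chi e\ \text{ on }E,\qquad P_0=\omega_1^2-A\int_E\Gamma\,dt,\qquad A=16C/c_0 .$$

Let $x$ be feasible and close to $\bar x$, so that $|\omega_1|\le s_0$. If $\omega_1=0$, then $P_0(x)\le0$. Otherwise take an integer power of two $\tau\in(|\omega_1|/4,|\omega_1|/2]$. The set $\{r_1<\tau,\ \chi=\operatorname{sign}\omega_1\}$ has measure at least $c_0|\omega_1|/8$, and on it (8) gives $C\Gamma\ge|\omega_1|/2$. Again $P_0(x)\le0$. So $\bar x$ is locally optimal.

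By Lemma 8(a), there is $\gamma\in N$ that produces $\omega=(1,0)$, satisfies $|\gamma|\le C_0$ on $E$, and vanishes on $[0,T]\setminus E$. Consider any multiplier. On $[0,T]$ its Lagrangian has the form
$$L=\nu(t)^\top c_{I_a(t)}-\psi(t)^\top y-A\mathbf 1_E(t)|x-\bar x(t)|^2,$$
and stationarity says that $\nabla c_{I_a(t)}[t]^\top\nu=(0,\psi)$. Since $r_1>0$, every $\eta$ has a lift in $\ker\nabla c_{I_a(t)}[t]$. Thus $\psi=0$ and $\nu^\top\nabla c_{I_a(t)}[t]=0$ a.e. on $[0,T]$.

By Lemma 2, $c_{I_a(t)}$ vanishes at points $\bar x(t)+\tau\gamma(t)+o(\tau)$ as $\tau\downarrow0$. Taylor's formula then shows that the Hessian form of $\nu^\top c_{I_a(t)}$ vanishes at $\gamma(t)$. The state equation is affine and contributes nothing to $Q$. Therefore
$$Q(\gamma)=2-2A\int_E|\gamma|^2dt\ge2-2AC_0^2\operatorname{meas}(E).$$
The constant $A$ does not depend on $s_0$, and $\operatorname{meas}(E)\to0$ as $s_0\downarrow0$. For small $s_0$, every multiplier has $Q(\gamma)>0$, so (a) fails. □

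*Remark 3* Theorem 3 characterizes (R0) and (R1) as a qualification of the constraint system, within the class of systems satisfying (UCR). A particular objective and state equation may satisfy the second order condition even when (R1) fails. Outside that class, Theorem 1 gives sufficient hypotheses, and no converse is claimed.
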